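# Exact Inference of Cancer Progression Patterns under Unknown Error Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We correct and strengthen the soundness and completeness theorem of the CAPRI algorithm of Ramazzotti et al.

**Motivation:** CAPRI's guarantee assumes infinitely many samples, equal false positive and false negative rates, and an input list that contains every true pattern. We show that it fails even under these assumptions, on three events and at every error rate in $(0,1/2)$.

**Results:** Every progression network built from "and" and "or" is determined by its noisy cross-sectional distribution. This holds for all parameter values and all unknown error rates with $\epsilon_++\epsilon_-<1$. Under a temporal priority condition, each event may even have its own unknown false positive rate. For $n$ events and clauses of at most $w$ literals, we give an algorithm that needs no list of hypotheses. At fixed width, margin and noise level, it returns exactly the true patterns from $O(\log n)$ samples in polynomial time. With equal unknown rates, a second algorithm recovers the feasible profiles for arbitrary patterns, including negation and "xor". We prove lower bounds on the sample size, and show by examples that the assumptions cannot be dropped.

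## 1 Introduction

Tumors accumulate genomic alterations, and some alterations become advantageous only after others are in place. A *progression model* attaches to each alteration, or *event*, a logical *pattern* of earlier events that enables it. The model has to be inferred from one error-prone mutational profile per patient.

Ramazzotti et al. [1] posed this problem for patterns in conjunctive normal form (CNF) and proposed CAPRI. That algorithm keeps the relations satisfying Suppes' conditions of temporal priority and probability raising, and then prunes them with the Bayesian Information Criterion (BIC). Their main result, Theorem 2 of [1], asserts that this procedure returns all and only the true patterns in the limit.

We show in Section 4.1 that the assertion is false in the presence of noise. We then prove two theorems that replace it.

| | Claimed in [1] | Our Theorem 1 | Our Theorem 2 |
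|---|---|---|---|
| Patterns | CNF | CNF without negation | CNF |
| Error rates | $\epsilon_+=\epsilon_-$ | $\epsilon_-$ and one $\epsilon_+$ per event, all unknown | $\epsilon_+=\epsilon_-$, unknown |
| Hypothesis list | must contain the truth | none | none |
| Samples | $m\to\infty$ | $O(\log n)$ | $O(\log n)$ |
| Recovered exactly | patterns | patterns | feasible profiles |

The sample bounds in the table are for fixed width, margin and noise level; the full bounds are in Section 3. The difference between the last two columns is unavoidable. With negation, even noise-free data do not determine the patterns. With unequal unknown rates, "xor" can be indistinguishable from "or" (Section 4.2).

### 1.1 State of the Art

Reconstruction guarantees for progression models begin with trees. Desper et al. [2] treated error-free data. Szabo and Boucher [3] added false positive and false negative rates common to all events, and CAPRESE [4] handles trees under uniform noise.

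For purely conjunctive patterns, Beerenwinkel, Eriksson and Sturmfels [5] found the maximum likelihood structure from error-free data. Gerstung et al. [6] added observation errors and fitted the model by expectation-maximization and simulated annealing. Disjunctive networks [7] and PMCE [8] allow other connectives and rely on stochastic search; PMCE refers to [1] for convergence. We know of no earlier valid proof that general and/or patterns can be recovered under unknown error rates. Labouriau [9] recently observed, in a different tree model, that misclassification destroys conditional independence. The same effect underlies our counterexample to CAPRI.

Several of our tools come from other fields.

- Learning a CNF by testing every short clause is due to Valiant [10].
- Correcting such tests for attribute noise was studied by Shackelford and Volper [11] for known rates, and by Goldman and Sloan [12] for conjunctions with an unknown uniform rate.
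- Taking the largest noise level compatible with the data, as in our Theorem 2, is the "maximal denoising" idea of Scott, Blanchard and Handy [13].
- Lemma 1 is the uniqueness of irredundant prime forms for acyclic Horn functions, due to Hammer and Kogan [14]. We include a proof.
- The first two examples in Section 4.2 resemble the leaf ambiguities of noisy tree Ising models [15].

The new ingredient is a way to find the false negative rate, without knowing the patterns or any false positive rate, from the point at which Harris' correlation inequality [16] breaks down.

## 2 Approach

**Progression networks.** There are $n$ events, in an order unknown to the algorithm. Event $j$ has a parameter $\theta_j\in(0,1)$ and a pattern $\varphi_j$, which is a conjunction of nonempty clauses over earlier events. The true profile $X\in\{0,1\}^n$ is generated by
$$X_j=\varphi_j(X)\,B_j,\qquad B_j\sim\mathrm{Bernoulli}(\theta_j)\text{ independent}.$$
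As in [1], we write $\varphi_j\rhd j$. For conjunctions of events this is the model of [5].

An event with no clauses is a *root*. The network has *width* at most $w$, where $w\ge1$, if each clause has at most $w$ literals. It is *monotone* if no literal is negated. A profile is *feasible* if it has positive probability, which means that $x_j\le\varphi_j(x)$ for all $j$.

**Monotone patterns.** We write $(S,j)$ for the clause "$j$ requires at least one event of $S$", where $j\notin S$. We write $X_S=0$ when all events of $S$ are absent. The clause $(S,j)$ is *valid* if $P(X_j=1,X_S=0)=0$.

Let $\mathcal W$ be the set of clauses of the network. We take $\mathcal W$ to be *reduced*: no clause or literal can be deleted without changing the set of feasible profiles. This loses no generality. Given the order, the feasible profiles determine the value of each pattern on every history that can occur, so such deletions preserve the law of $X$. They also do not increase the width. The reduced form is unique (Lemma 1), and for conjunctions it is the transitive reduction.

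**Errors.** We observe $m$ independent copies of $Y\in\{0,1\}^n$. Given $X$, its coordinates are independent, with
$$P(Y_j=1\mid X_j=0)=a_j,\qquad P(Y_j=1\mid X_j=1)=b .$$
Thus $a_j$ is the false positive rate of event $j$, and $b=1-\epsilon_-$. Put $\lambda_j=b-a_j$ and $p_j=P(Y_j=1)$. For any real $t$,
$$E[\,t-Y_i\mid X\,]=\lambda_i(1-X_i+s_i),\qquad s_i=(t-b)/\lambda_i. \tag{1}$$
So weighting the samples by $\prod_{i\in S}(b-Y_i)$ has the effect of conditioning on the hidden event $X_S=0$. The difficulty is that $b$ is unknown.

**Calibration by probability raising.** Let $S$ be a set of roots and let $j\ne k$ lie outside $S$. For $U\subseteq\{j,k\}$ define
$$M_U(t)=E\Big[\prod_{i\in S}(t-Y_i)\prod_{u\in U}Y_u\Big],\qquad D_{S,j,k}(t)=M_\emptyset M_{jk}-M_jM_k .$$
Up to a nonnegative factor, $D$ is the covariance of $Y_j$ and $Y_k$ in the weighted population.

For $t\ge b$, the weighting only changes the probabilities of some roots. The network remains monotone, so no event lowers the probability of another, and $D\ge0$. We prove that some $D$ becomes negative as soon as $t$ drops below $b$. The only exceptions are the *star forests*, in which every non-root has a single clause, made of roots, and these clauses are pairwise disjoint. The patterns of a star forest can be read directly from its covariances.

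## 3 Methods

**Assumptions.** Theorem 1 concerns monotone networks and assumes:

- **(A1)** $\lambda_j\ge\lambda>0$ for all $j$. The algorithm does not know $\lambda$.
- **(A2)** If $r$ is a root, $j\neq r$, and $X_j\le X_r$ almost surely, then $p_j<p_r$.

(A2) is CAPRI's temporal priority condition, imposed only at the roots. It holds automatically when all $a_j$ are equal, because then $p_r-p_j=\lambda_rP(X_r=1,X_j=0)>0$.

**Margin.** A finite sample cannot detect arbitrarily small probabilities. We call $\gamma\in(0,1]$ a *margin* if the following hold for all $|S|\le w$, including $S=\emptyset$, and all $j\ne k$ outside $S$:

- **(M1)** $P(X_S=0)\ge\gamma$, and $P(X_j=1,X_S=0)$ is either $0$ or at least $\gamma$.
- **(M2)** If $S$ consists of roots, then $P(X_S=0)^2\,\mathrm{Cov}(X_j,X_k\mid X_S=0)$ is either $0$ or at least $\gamma$.
- **(M3)** Each gap $p_r-p_j$ in (A2) is at least $\gamma\lambda$.

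The covariances in (M2) are nonnegative by Harris' inequality. Hence every monotone network satisfying (A1) and (A2) has a margin, and any smaller positive number is also a margin.

**The algorithm.** Hats denote empirical estimates. Throughout,
$$L=\log\frac{2(3n)^{w+2}}{\delta},\qquad \eta=\sqrt{\frac{L}{2m}},\qquad \mathcal T=\{0,\eta,2\eta,\dots\}\cap[0,1].$$

> **Algorithm 1.** Input: the samples, $w$, $\gamma$ and $\delta$.
>
> 1. [*Roots*] Join two events if their empirical covariance exceeds $3\eta$. Let $N[j]$ consist of $j$ and its neighbors. Declare $r$ a root if $N[r]$ is a clique and $\hat p_r>\hat p_j$ for every $j\ne r$ with $N[j]=N[r]$.
>
> 2. [*Calibration*] Call $t\in\mathcal T$ *refuted* if there are a set $S$ of roots with $1\le|S|\le w$ and events $j\ne k$ outside $S$ such that $t>\hat p_i+\eta$ for all $i\in S$, and
> $$\hat D_{S,j,k}(t)+\eta\sum_U|\hat M_U(t)|+2\eta^2<0 .$$
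> If no $t$ is refuted, assign to each non-root the disjunction of its neighbors and stop. Otherwise let $\hat b$ be the largest refuted value.
>
> 3. [*Clauses*] For each non-root $j$ and each $S\not\ni j$ with $1\le |S|\le w$, compute
> $$\hat\mu_j(S)=\frac{\hat E\big[Y_j\prod_{i\in S}(\hat b-Y_i)\big]}{\hat E\big[\prod_{i\in S}(\hat b-Y_i)\big]},\qquad \hat a_j=\min_S\hat\mu_j(S).$$
> Accept $(S,j)$ if $\hat\mu_j(S)-\hat a_j\le\gamma(\hat b-\hat a_j)/2$.
>
> 4. [*Reduction*] For each $j$, keep the inclusion-minimal accepted sets. Delete, one at a time, any clause implied by the remaining ones. Output what is left.

**Arbitrary patterns.** Now allow negated literals, and suppose $\epsilon_+=\epsilon_-=\epsilon<1/2$. A *cell* $c=(T,x)$ assigns values $x_i$ to a nonempty set $T$ of at most $w+1$ events. It is *null* if $P(X_T=x)=0$. Put
$$Q_t(c)=E\prod_{i\in T}\big(\mathbf 1[Y_i=x_i]-t\big).$$

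> **Algorithm 2.** Let $\hat\epsilon$ be the smallest $t\in\mathcal T$ such that $\hat Q_t(c)<-\eta$ for some cell $c$. If there is no such $t$, or if $\hat Q_{\hat\epsilon}(c)\le\eta$ for some one-event cell, report that no cell is null. Otherwise report as null the cells with $\hat Q_{\hat\epsilon}(c)<\frac\gamma2(1-2\hat\epsilon)^{|T|}$.

**Complexity, Correctness and Expressivity.** A *witness* is a triple $(S,j,k)$, with $S$ a set of roots and $j\ne k$ outside $S$, such that
$$\mathrm{Cov}(X_j,X_k)>0\qquad\text{and}\qquad\mathrm{Cov}(X_j,X_k\mid X_S=0)=0 .$$
Let $\ell$ be the least $|S|$ in a witness, and put $\ell=0$ for star forests. We always have $\ell\le w$ (Lemma 3). We have $\ell=1$ as soon as two events require the same root.

Algorithm 1 returns exactly $\mathcal W$, with probability at least $1-\delta$, from
$$O\big(w^2\gamma^{-8}\lambda^{-2K}L\big)\ \text{samples},\qquad K=\max(w+1,\ell+2)\le w+2$$
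(Theorem 1). Algorithm 2 returns exactly the null cells, and so the feasible profiles, from $O(w^2\gamma^{-4}(1-2\epsilon)^{-2w-2}L)$ samples (Theorem 2). Both run in time $m^{3/2}n^{O(w)}$. By comparison, the exhaustive hypothesis list of [1, Corollary 1] has doubly exponential size. Formal statements and proofs are in the appendices.

## 4 Results and Discussion

### 4.1 CAPRI under noise

**Proposition 1.** *Let $r$ be a root, with $r\rhd j$, $r\rhd k$ and $(\theta_r,\theta_j,\theta_k)=(\frac12,\frac12,\frac14)$. Let $\epsilon_+=\epsilon_-\in(0,\frac12)$. Run CAPRI with the true patterns as hypotheses and the usual BIC for binary Bayesian networks. With probability tending to one, its output contains the edge $j\to k$, although $P(X_k=1,X_j=0)=\frac1{16}$.*

*Proof.* The variables $Y_r,Y_j,Y_k$ are independent given $X_r$. For each of them, $d_u=E[Y_u\mid X_r=1]-E[Y_u\mid X_r=0]$ is positive. Take two of them, $Y_u$ and $Y_v$, and condition either on the third or on nothing. Their covariance is then $d_ud_v$ times the corresponding conditional variance of $X_r$. That variance is positive, since a noisy observation never determines $X_r$.

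Also $p_r>p_j>p_k$. So, with probability tending to one, Suppes' conditions keep exactly the edges $r\to j$, $r\to k$ and $j\to k$. Adding a missing edge to any subgraph raises the log-likelihood by $m(I+o_P(1))$, where $I$ is a mutual information or conditional mutual information. By the first paragraph, $I>0$. The penalty grows by only $O(\log m)$. Hence, with probability tending to one, the graph with all three edges is the only local maximum of BIC. ∎

The proof in [1] goes wrong in its last step, which transfers the noise-free argument to noisy data. Uniform noise preserves Suppes' inequalities, but it does not preserve the conditional independences on which pruning depends.

### 4.2 The assumptions cannot be dropped

Each example gives two different networks with the same observed law. Error rates that are not mentioned are zero.

**A common false negative rate.** Take $r\rhd j$, $r\rhd k$ with $\theta=(\frac12,\frac12,\frac14)$ and $a_r=\frac12$. Compare it with $r\rhd j\rhd k$, with $\theta=(\frac34,\frac23,\frac14)$ and false negative rate $\frac12$ at $j$ only. In both cases the observations are independent given a fair bit, namely $X_r$ in the first and $X_j$ in the second. Their means are $(\frac12,0,0)$ when the bit is $0$ and $(1,\frac12,\frac14)$ when it is $1$. Both networks satisfy (A2).

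**Temporal priority.** Take $r\rhd j$ with $\theta=(\frac12,\frac12)$ and $a_j=\frac13$. Then $p_r=p_j=\frac12$, so exchanging $r$ and $j$ leaves the observed law unchanged.

**Negation.** Without noise, $\neg r\rhd j$ with $\theta=(\frac13,\frac12)$ gives the uniform law on $\{00,10,01\}$. So does its mirror image $\neg j\rhd r$.

**"Xor" with unequal rates.** Take $r\oplus s\rhd j$ with $\theta=(\frac14,\frac14,\frac13)$ and $\epsilon_+=\frac13$. Compare it with $r\vee s\rhd j$, with $\theta=(\frac34,\frac34,\frac23)$ and $\epsilon_-=\frac13$. In both cases $Y_r$ and $Y_s$ are independent fair bits. In both, $P(Y_j=1\mid Y_r,Y_s)$ equals $\frac13$ at $(0,0)$ and $\frac49$ elsewhere. Here even the feasible profiles differ.

### 4.3 Optimality of the sample size

Fix $w$, a sufficiently small margin, and $\delta=1/3$. Theorem 3 shows that $\Omega(\lambda^{-2w-2}\log n)$ samples are necessary even when the error rates are known and equal. Algorithm 2 therefore has the optimal order in $n$ and $\lambda$. For $w\ge2$, so does Algorithm 1 on the class of networks with $\ell<w$. On that class, not knowing the $n+1$ error rates costs only a constant factor.

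When $\ell=w$, the bound of Theorem 1 has an extra factor $\lambda^{-2}$. Theorem 3 shows that this larger exponent is necessary for $w=1$ and $w=2$.

## 5 Conclusions

Noisy cross-sectional data determine every and/or progression network under (A1) and (A2). The patterns can be found efficiently, with neither candidate patterns nor error rates as input. The correlation inequality behind probability raising locates the false negative rate, after which each clause can be tested directly.

Two quantitative questions remain open. For $\ell=w\ge3$, we have not determined whether the extra factor $\lambda^{-2}$ is needed. We have also not optimized the constants or the dependence on $\gamma$, which can be exponentially small in the depth of the network.

## Appendix A. Monotone progression models

All networks in this appendix are monotone. A valid clause $(S,j)$ is *minimal* if no $(S',j)$ with $S'\subsetneq S$ is valid. A *basis* is a set of minimal valid clauses whose solutions are exactly the feasible profiles, and in which no clause is implied by the others. The reduced set $\mathcal W$ is a basis.

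**Lemma 1 (cf. [14]).** *$\mathcal W$ is the only basis.*

*Proof.* A feasible profile stays feasible when all events after $j$ are set to $0$. So in a minimal valid clause $(S,j)$, every element of $S$ precedes $j$. Read the clause as the rule "if all of $S$ are absent, then $j$ is absent".

Fix $j$. For a set $S$ of predecessors of $j$, let $\mathrm{cl}(S)$ be the set of predecessors of $j$ that are absent in every feasible profile with $x_S=0$. Starting from $S$, apply the rules of any basis repeatedly. The profile in which exactly the resulting events are absent is feasible. Hence these rules compute $\mathrm{cl}(S)$, and $(S,j)$ is valid if and only if the basis contains some $(S',j)$ with $S'\subseteq\mathrm{cl}(S)$.

Let $\mathcal C,\mathcal C'$ be bases and let $(S,j)\in\mathcal C$. There is $(S',j)\in\mathcal C'$ with $S'\subseteq\mathrm{cl}(S)$. There is then $(S'',j)\in\mathcal C$ with $S''\subseteq\mathrm{cl}(S')\subseteq\mathrm{cl}(S)$. If $S''\ne S$, the clause $(S,j)$ would follow from the other clauses of $\mathcal C$. So $S''=S$, and $\mathrm{cl}(S)=\mathrm{cl}(S')=:Z$.

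Suppose $i\in S\setminus S'$. Since $i$ is derived from $S'$, it follows by one rule from elements of $Z$ that precede $i$. Those elements are derived from the elements of $S$ that precede $i$. Thus $\mathrm{cl}(S\setminus\{i\})=Z$, contradicting the minimality of $S$. So $S\subseteq S'$, and the minimality of $S'$ gives $S=S'$. Hence $\mathcal C\subseteq\mathcal C'$, and the reverse inclusion follows by symmetry. ∎

Each $X_j$ is an increasing function of the bits $B$. Say that $j$ *uses* $i$ if this function depends on $B_i$. Every event uses itself, and a root uses nothing else. Every event uses some root, because it is present when all bits are $1$ and absent when all root bits are $0$.

Harris' inequality [16] states that two increasing functions of independent bits have nonnegative covariance.

**Lemma 2.**

*(a) $\mathrm{Cov}(X_j,X_k)\ge0$, with strict inequality exactly when $j$ and $k$ use a common event.*

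*(b) If $(S,k)\in\mathcal W$, then $k$ uses every $i\in S$.*

*(c) Join events that have positive covariance. If $r$ is a root, then $N[r]$ is a clique, and every $j$ with $N[j]=N[r]$ satisfies $X_j\le X_r$. Conversely, if $N[j]$ is a clique, then $N[j]=N[r]$ for some root $r$.*

*Proof.* (a) Events that use no common bit are independent. Suppose both use $i$. Conditioning on $B_i$ and applying Harris' inequality gives
$$\mathrm{Cov}(X_j,X_k)\ge\mathrm{Cov}\big(E[X_j\mid B_i],E[X_k\mid B_i]\big)>0 .$$

(b) By minimality, some feasible $x$ has $x_k=1$ and $x_{S\setminus\{i\}}=0$. The bits $B=x$ produce $X=x$. Setting $B_i$ to $0$ gives $X_S=0$, and hence $X_k=0$.

(c) By (a), $N[r]$ is the set of events that use $r$, and it is a clique. If $N[j]=N[r]$, then $j$ uses no other root, because distinct roots are not adjacent. Setting the other root bits to $0$ therefore does not change $X_j$. So $B_r=0$ forces $X_j=0$.

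For the converse, let $r$ be a root used by $j$. Then $N[r]\subseteq N[j]$ by (a). If $N[j]$ is a clique, then $r\in N[j]$ gives $N[j]\subseteq N[r]$. ∎

**Lemma 3.** *A network of width at most $w$ that is not a star forest has a witness with $1\le|S|\le w$.*

*Proof.* Let $J$ be the set of non-roots whose patterns mention only roots. It suffices to find $j\in J$, a clause $(S,j)\in\mathcal W$, and an event $k\notin S\cup\{j\}$ with $\mathrm{Cov}(X_j,X_k)>0$. Indeed, $X_j$ vanishes on $X_S=0$, so $(S,j,k)$ is then a witness. Since the network is not a star forest, one of the following cases holds.

- Some $j\in J$ has two clauses $S$ and $S'$. Neither contains the other, so we can take $k\in S'\setminus S$.
- Two events $j,k\in J$ have intersecting clauses. Take for $S$ any clause of $j$.
- Some non-root lies outside $J$. The earliest such event $k$ mentions some $j\in J$. Take for $S$ any clause of $j$.

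In each case the covariance is positive by Lemma 2(a) and (b). ∎

## Appendix B. Theorems

### B.1 Complexity and sampling error

The grid $\mathcal T$ has $O(\sqrt m)$ points. At each point, either algorithm computes $n^{O(w)}$ averages over $m$ samples. Implication in Step 4 is decided by repeatedly applying rules, as in Lemma 1. So both algorithms use $m^{3/2}n^{O(w)}$ arithmetic operations.

There are at most $(3n)^{w+2}$ assignments of values to at most $w+2$ coordinates of $Y$. By Hoeffding's inequality, with probability at least $1-\delta$, all their empirical frequencies are within $\eta$ of their probabilities. Since $Y_i-u=(1-u)Y_i-u(1-Y_i)$, it then follows that
$$\Big|\hat E\prod_{i\in T}(Y_i-u_i)-E\prod_{i\in T}(Y_i-u_i)\Big|\le\eta\qquad\text{for all }|T|\le w+2,\ u\in[0,1]^T. \tag{2}$$
The bound is uniform in $u$, so it also applies to values of $u$ chosen from the data. The next two proofs are deterministic once (2) holds.

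### B.2 Correctness and expressivity

**Theorem 1 (Soundness and completeness under unknown error rates).** *Consider a monotone network of width at most $w$ that satisfies (A1) and (A2) and has margin $\gamma$. Let $K=\max(w+1,\ell+2)\le w+2$. If*
$$m\ \ge\ 8\cdot10^6\,w^2\gamma^{-8}\lambda^{-2K}\,\log\frac{2(3n)^{w+2}}{\delta},$$
*then Algorithm 1 outputs exactly $\mathcal W$ with probability at least $1-\delta$.*

*Proof.* Assume (2). The bound on $m$ says that
$$\eta\le\frac{\gamma^4\lambda^K}{4000\,w}. \tag{3}$$
Put $\kappa=\gamma^2\lambda/(40w)$. For a set $S$ and a value $t$, with $s_i$ as in (1), write
$$\Lambda=\prod_{i\in S}\lambda_i,\qquad V=\prod_{i\in S}(1-X_i+s_i),\qquad\sigma=\sum_{i\in S}|s_i| .$$
If $t\in[b-\kappa,b]$ and $|S|\le w$, then $\sigma\le\gamma^2/40$ and every factor of $V$ lies in $[-1,1]$.

**(i) Step 1 finds the roots.** Each empirical covariance is within $3\eta$ of $\mathrm{Cov}(Y_j,Y_k)=\lambda_j\lambda_k\mathrm{Cov}(X_j,X_k)$. By (M2), the latter is either $0$ or at least $\gamma\lambda^2>6\eta$. So Step 1 builds the graph of Lemma 2(c).

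Suppose $r$ is a root, $j\ne r$, and $N[j]=N[r]$. Lemma 2(c) and (M3) give $p_r-p_j\ge\gamma\lambda>2\eta$, so $\hat p_r>\hat p_j$. Thus every root passes the test. A non-root whose neighborhood is a clique shares that neighborhood with a root, and so fails the test.

**(ii) No $t\ge b$ is refuted, and in a star forest no $t$ is refuted.** By (2), $|\hat M_U-M_U|\le\eta$. Therefore
$$|\hat D-D|\le\tau:=\eta\sum_U|\hat M_U|+2\eta^2 .$$
So a refutation of $t$ by $(S,j,k)$ implies that $D(t)<0$ and that $t>p_i$ for all $i\in S$.

By (1) and the conditional independence of the errors,
$$D(t)=\lambda_j\lambda_k\Lambda^2\Delta(s),\qquad \Delta(s)=E[V]\,E[VX_jX_k]-E[VX_j]\,E[VX_k]. \tag{4}$$
The additive constants $a_j$ and $a_k$ cancel in the determinant.

For a root $i$ with $t>p_i$, we have $1-\theta_i+s_i=(t-p_i)/\lambda_i>0$. Hence $E[V]>0$. Expectations of functions of $B$ are multi-affine polynomials in $\theta$. Weighting by $V/E[V]$ replaces $\theta_i$ in these polynomials, for each $i\in S$, by
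$$\xi_i=\frac{\theta_is_i}{1-\theta_i+s_i}<1 .$$
Put $\xi_i=\theta_i$ for $i\notin S$. Then $\Delta(s)$ equals $E[V]^2$ times the polynomial $\mathrm{Cov}(X_j,X_k)$ evaluated at $\xi$.

If $t\ge b$, all $\xi_i$ lie in $[0,1)$, and Harris' inequality gives $\Delta(s)\ge0$.

In a star forest, the covariance polynomial vanishes unless one event, say $j$, is a non-root and the other, $k$, belongs to its clause $C$. In that case its value is
$$\theta_j\theta_k(1-\theta_k)\prod_{i\in C\setminus\{k\}}(1-\xi_i)>0,$$
even when some $\xi_i$ are negative. So nothing is refuted. The neighbors of each non-root are exactly the members of its clause, and Step 2 outputs $\mathcal W$. From now on, suppose the network is not a star forest.

**(iii) Some $t\in[b-\kappa,b)$ is refuted.** By Lemma 3, there is a witness $(S,j,k)$ with $1\le|S|=\ell\le w$. Regard $\Delta$ as a polynomial in the free variables $(s_i)_{i\in S}$. Then $\Delta(0)=0$. We claim that
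$$\partial_i\Delta(0)\ge\gamma^2\qquad\text{for each }i\in S. \tag{5}$$

For $x\in\{0,1\}$, consider the event $\{X_{S\setminus\{i\}}=0,\ X_i=x\}$. Let $\pi_x$ be its probability. Let $A_x$ be the $2\times2$ table of joint probabilities of this event with the values of $(X_j,X_k)$. Let $C_x\ge0$ be the conditional covariance of $X_j$ and $X_k$ on it. Then $\det A_x=\pi_x^2C_x$, and $C_0=0$. Let $d_j,d_k\ge0$ be the increases in the conditional means of $X_j,X_k$ when $x$ goes from $0$ to $1$.

The law of total covariance gives the polynomial identity
$$\det(uA_0+vA_1)=c\,uv+\pi_1^2C_1v^2,\qquad c=\pi_0\pi_1(C_1+d_jd_k).$$
When only $s_i$ is nonzero, $\Delta=\det\big((1+s_i)A_0+s_iA_1\big)$. So $\partial_i\Delta(0)=c$.

The triple $(S\setminus\{i\},j,k)$ is not a witness, so $\det(A_0+A_1)\ne0$. By (M2),
$$\gamma\le\det(A_0+A_1)=c+\pi_1^2C_1\le c\Big(1+\frac{\pi_1}{\pi_0}\Big)=\frac{c}{1-\theta_i}.$$
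Since $1-\theta_i\ge\gamma$ by (M1), this proves (5).

Because $\eta\le\kappa/2$ and $b\ge\lambda>\kappa$, there is $t\in\mathcal T$ with $\kappa/2\le b-t\le\kappa$. Consider the segment from $0$ to the corresponding point $s$, parametrized by $[0,1]$. Along it, each of the four expectations in (4) has absolute value at most $1$. Its first and second derivatives have absolute values at most $\sigma$ and $\sigma^2$. So the second derivative of $\Delta$ has absolute value at most $8\sigma^2$. All $s_i$ are negative, so (5) and Taylor's theorem give
$$\Delta(s)\le-\gamma^2\sigma+4\sigma^2\le-\gamma^2\sigma/2 .$$
Also $\Lambda\sigma\ge(b-t)\lambda^{\ell-1}\ge\gamma^2\lambda^\ell/(80w)$. By (4) and (3),
$$D(t)\le-\Lambda\,\frac{\gamma^4\lambda^{\ell+2}}{160\,w}\le-25\,\eta\Lambda .$$

On the other hand, $|M_U(t)|\le\Lambda$ and $\eta\le\Lambda$. So $\tau\le4\eta(\Lambda+\eta)+2\eta^2\le10\eta\Lambda$, and therefore $\hat D+\tau\le D+2\tau<0$. Finally, $t-p_i\ge\gamma\lambda-\kappa>2\eta$ for all $i\in S$. Hence $t$ is refuted. Together with (ii), this gives
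$$b-\kappa\le\hat b<b. \tag{6}$$

**(iv) Step 3 accepts exactly the valid clauses of width at most $w$.** Roots have no valid clauses. Fix a non-root $j$ and a set $S$ as in Step 3, and take $t=\hat b$. Put $\pi=P(X_S=0)$ and $q=P(X_j=1,X_S=0)$.

Pointwise, $|V-\mathbf 1[X_S=0]|\le\sigma$. Apply (1) and (2) to the products $\prod_{i\in S}(\hat b-Y_i)$ and $(Y_j-a_j)\prod_{i\in S}(\hat b-Y_i)$. This gives
$$\hat\mu_j(S)-a_j=\lambda_j\,\frac{q+e_2}{\pi+e_1},\qquad |e_1|,|e_2|\le\sigma+\frac{\eta}{\lambda^{w+1}}\le\frac{\gamma^2}{20}.$$
By (M1), we have $\pi\in[\gamma,1]$, and $q$ is either $0$ or at least $\gamma$. Hence
$$|\hat\mu_j(S)-a_j|\le\gamma\lambda_j/19\ \text{ if $(S,j)$ is valid},\qquad \hat\mu_j(S)-a_j\ge0.9\,\gamma\lambda_j\ \text{ otherwise}.$$

At least one tested clause of $j$ is valid, so
$$|\hat a_j-a_j|\le\gamma\lambda_j/19. \tag{7}$$
By (6) and (7), the threshold $\gamma(\hat b-\hat a_j)/2$ lies between $0.45\gamma\lambda_j$ and $0.55\gamma\lambda_j$. The difference $\hat\mu_j(S)-\hat a_j$ is below $0.11\gamma\lambda_j$ for valid clauses and above $0.84\gamma\lambda_j$ for all others. So every clause is classified correctly.

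**(v) Step 4 outputs $\mathcal W$.** The minimal accepted clauses are valid and include $\mathcal W$. Their solutions are therefore exactly the feasible profiles. Deleting implied clauses leaves a basis, which equals $\mathcal W$ by Lemma 1. ∎

**Corollary 1 (Identifiability).** *Let two monotone networks, of any widths and with any error rates satisfying (A1) and (A2), give the same law of $Y$. Then they have the same reduced patterns. Unless they are star forests, they also have the same $\epsilon_-$ and the same false positive rate at every non-root. In particular, this applies to all monotone networks with common rates satisfying $\epsilon_++\epsilon_-<1$.*

*Proof.* Choose $w$, $\lambda$ and $\gamma$ that suit both models, take $\delta<1/2$, and take $m$ large. With positive probability, one run of Algorithm 1 satisfies the conclusions of the proof above for both models. So their patterns agree. The claims about the rates follow from (6) and (7), since $\gamma$ can be taken arbitrarily small. ∎

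**Theorem 2 (Arbitrary CNF patterns).** *Consider any network of width at most $w$, with unknown $\epsilon_+=\epsilon_-=\epsilon<1/2$, and put $\lambda=1-2\epsilon$. Suppose that no one-event cell is null, and that every non-null cell has probability at least $\gamma$ under $X$. If*
$$m\ge1250\,(w+1)^2\gamma^{-4}\lambda^{-2w-2}L,$$
*then Algorithm 2 reports exactly the null cells with probability at least $1-\delta$. The feasible profiles are exactly those that lie in no null cell.*

*Proof.* An infeasible profile has some $x_j=1$ while a clause of $\varphi_j$ is false. It therefore lies in a null cell on at most $w+1$ events. A feasible profile lies in no null cell. This proves the last assertion.

Assume (2). The bound on $m$ gives $\eta\le\gamma^2\lambda^{w+1}/(50(w+1))$. For a cell $c=(T,x)$ with $|T|=k$, conditional independence of the errors gives
$$Q_t(c)=\lambda^kg_c(s),\qquad g_c(s)=E\prod_{i\in T}\big(\mathbf 1[X_i=x_i]-s\big),\qquad s=\frac{t-\epsilon}{\lambda}.$$
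This is nonnegative for $t\le\epsilon$. So $\hat\epsilon>\epsilon$ whenever $\hat\epsilon$ exists.

Suppose first that no cell is null. Then all patterns are identically true, and the events are independent. If $\hat\epsilon$ exists, some $Q_{\hat\epsilon}(c)$ is negative. It is a product of one-event terms, so one of those is negative, and its estimate is at most $\eta$. The algorithm correctly reports no null cell.

Otherwise, take a null cell with $k$ as small as possible, so that $k\ge2$. Dropping any one event from it leaves a cell of probability at least $\gamma$. Hence $g_c(0)=0$ and $g_c'(0)\le-k\gamma$. Also $|g_c''|\le k^2$ on $[0,1]$. It follows that $g_c(s)\le-k\gamma s/2$ for $0\le s\le\gamma/k$.

Put $s_0=\gamma/(10(w+1))$. Some grid point has $s\in[s_0/2,s_0]$, and there
$$Q_t(c)\le-\lambda^{w+1}\gamma s_0/2<-2\eta .$$
So $\hat\epsilon$ exists and corresponds to some $s\in(0,s_0]$.

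Now let $c=(T,x)$ be any cell, with $|T|=k$. Then
$$\big|\lambda^{-k}\hat Q_{\hat\epsilon}(c)-P(X_T=x)\big|\le ks_0+\eta\lambda^{-k}\le\gamma/8,\qquad 0.8\,\lambda^k\le(1-2\hat\epsilon)^k\le\lambda^k .$$
Every one-event cell has $\hat Q_{\hat\epsilon}\ge7\gamma\lambda/8>\eta$, so the algorithm applies its final threshold. That threshold lies between $0.4\gamma\lambda^k$ and $0.5\gamma\lambda^k$, and so separates the null cells from the others. ∎

### B.3 Lower bounds

**Theorem 3.** *For each $w\ge1$ there are constants $\gamma_w,c_w>0$ with the following properties.*

*(a) Let $\lambda\le1/2$, let $n$ be sufficiently large in terms of $w$, and let the rates $\epsilon_+=\epsilon_-=(1-\lambda)/2$ be known. Consider the monotone networks of width at most $w$ with $\ell=1$ and margin $\gamma_w$, in the senses of both Theorem 1 and Theorem 2. Any procedure that recovers the patterns, or the feasible profiles, of each such network with probability at least $2/3$ needs $m\ge c_w\lambda^{-2w-2}\log n$.*

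*(b) Let $w\in\{1,2\}$ and $\lambda\le1/16$. There are two models on $w+2$ events, with different patterns, that satisfy the hypotheses of Theorem 1 with margin $\gamma_w$. Distinguishing them with probability at least $2/3$ needs $m\ge c_w\lambda^{-2w-4}$.*

*Proof.* (a) All parameters $\theta$ will equal $1/2$. A *gadget* consists of $2w$ roots, grouped in $w$ ordered pairs, and one further event $j$. A *transversal* picks one root from each pair. It is even or odd according to the number of second elements it picks. Let $\varphi^+$ have the even transversals as its clauses, and let $\varphi^-$ have the odd ones. With $z_i=1-x_i$,
$$\varphi^-(x)-\varphi^+(x)=\prod_{h=1}^w(z_{2h-1}-z_{2h}).$$
To check this, there are three cases. If some pair has no absent root, both patterns are true. If every pair has an absent root and some pair has two, both are false. Otherwise the absent roots form a transversal, and both sides equal its sign.

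Given the observed roots, the true roots are independent with means $(1\pm\lambda)/2$. So switching from $\varphi^+$ to $\varphi^-$ changes the conditional probability of $Y_j=1$ by at most $\lambda^{w+1}/2$. That probability lies in $[\frac14,\frac34]$. The Kullback–Leibler divergence between the two observed laws of a gadget is therefore at most $\frac43\lambda^{2w+2}$.

Take $g=\lfloor(n-3)/(2w+1)\rfloor$ disjoint gadgets. Add one root with two children, which ensures $\ell=1$, and make all remaining events isolated roots. Each nonzero probability or covariance in the margin conditions is a product of boundedly many numbers from a finite list that depends only on $w$. Condition (M3) follows from (M1), as the rates are common. This gives $\gamma_w$.

Let model $i$ use $\varphi^-$ in gadget $i$ and $\varphi^+$ in all other gadgets. Compare each model with the one that uses $\varphi^+$ everywhere. This bounds the mutual information between a uniformly random index $i$ and the sample by $\frac43m\lambda^{2w+2}$. Fano's inequality then requires
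$$\tfrac43m\lambda^{2w+2}\ge\tfrac23\log g-\log2 .$$

(b) Choose rates $a_i=\frac12+\lambda\alpha_i$ and $b=\frac12+\lambda\beta$, and put $T_i=\alpha_i+(\beta-\alpha_i)X_i$. Then
$$P(Y=y)=2^{-n}\sum_U(2\lambda)^{|U|}\,E\Big[\prod_{i\in U}T_i\Big]\prod_{i\in U}(2y_i-1).$$
In the examples below, $n=w+2$, $\beta-\alpha_i\ge1$ and $|T_i|\le4$. So (A1) holds, and $P(Y=y)\ge4^{-n}$. Suppose two such models have the same moments $E\prod_{i\in U}T_i$ for all $|U|\le w+1$. Then their probabilities differ by $O(\lambda^{w+2})$, so their divergence is $O(\lambda^{2w+4})$. Pinsker's inequality gives the claim. It remains to exhibit the two pairs.

For $w=1$, take the following models on $(r,j,k)$.

| Patterns | $\theta$ | $\alpha$ | $\beta$ |
|---|---|---|---|
| $r\rhd j,\ j\rhd k$ | $(\frac34,\frac23,\frac12)$ | $(-2,-2,-2)$ | $2$ |
| $r\rhd j,\ r\rhd k$ | $(\frac45,\frac{10}{11},\frac59)$ | $(-1,-4,-3)$ | $\frac32$ |

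In both, the means of $T_r,T_j,T_k$ are $1,0,-1$. In both, the covariances of the pairs $rj$, $rk$ and $jk$ are $2$, $1$ and $2$. The means also give (A2) and (M3).

For $w=2$, take three roots $r,s,u$ and one further event $j$, with rates common to all four events.

| Pattern of $j$ | $\theta$ of each root | $\theta_j$ | $\alpha$ | $\beta$ |
|---|---|---|---|---|
| $r\wedge s\wedge u$ | $\frac9{17}$ | $\frac{289}{324}$ | $-\frac98$ | $1$ |
| $(r\vee s)\wedge(r\vee u)\wedge(s\vee u)$ | $\frac14$ | $\frac14$ | $-1$ | $3$ |

In both, $T_r,T_s,T_u$ are independent with mean zero, and
$$E[T_j]=-\tfrac{27}{32},\qquad E[T_jT_r]=E[T_jT_rT_s]=\tfrac9{32}.$$
By symmetry among the roots, all the required moments of order at most three agree.

The hidden networks in these examples do not depend on $\lambda$, so their margins can be chosen independently of $\lambda$. ∎
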